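# Dirichlet priors as Jeffreys priors for mixture weights: a characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jeffreys prior for the weights of a mixture with $k$ known components has no closed form in general, and it is customarily likened to a Dirichlet distribution $\mathcal D(\lambda)$ with parameters between $1/2$ and $1$. We determine which Dirichlet distributions it produces as the components vary. It can equal $\mathcal D(\lambda)$ only when all $\lambda_j=1/2$. It can lie within a bounded factor of $\mathcal D(\lambda)$ exactly when $\lambda\in[1/2,1]^k$. It can converge to $\mathcal D(\lambda)$ exactly when all $\lambda_j\le1$ and either all $\lambda_j\ge1/2$ or $\sum_j\lambda_j\ge(k+1)/2$. For $k\ge3$ this last set is larger than the cube and is not convex. Each of these limits is reached by components that converge uniformly to a single normal density. We also describe all limiting priors that depend on one weight, and draw consequences for overfitted mixtures.

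## 1. Introduction

A Bayesian analysis of the mixture

$$
g_p(x)=\sum_{j=1}^k p_jf_j(x),\qquad \sum_{j=1}^k p_j=1, \tag{1}
$$

nearly always starts from a Dirichlet prior $\mathcal D(\lambda)=\mathcal D(\lambda_1,\dots,\lambda_k)$ on the weights. The choice of $\lambda$ matters even in large samples, since it decides whether the superfluous components of an overfitted model are emptied or merged (Rousseau and Mengersen, 2011). Grazian and Robert (2018) propose to avoid this choice by using the Jeffreys prior for the weights given the components. They justify the proposal by the resemblance of that prior to a Dirichlet distribution.

The resemblance goes back to Bernardo and Girón (1988). They obtain $\mathcal D(1/2,\dots,1/2)$ for components with disjoint supports and the uniform prior for components that approach one another, and they suggest parameters in $[1/2,1]$ as an approximation in between. Grazian and Robert (2018) prove that the unnormalized Jeffreys density is bounded by the multinomial one, hence proper. Fonseca, Migon and Mirandola (2019) obtain properness from a general comparison for hierarchical models, and Takeuchi and Barron (2024) use modified Jeffreys priors to attain minimax regret over the simplex.

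These works start from the components and study the prior. We ask the inverse question, which to our knowledge has not been considered: *which Dirichlet distributions are Jeffreys priors of mixtures, or limits of such priors?* Our main result is that $\mathcal D(\lambda)$ is such a limit if and only if

$$
\max_j\lambda_j\le1\qquad\text{and}\qquad\Big(\min_j\lambda_j\ge\tfrac12\quad\text{or}\quad\sum_{j}\lambda_j\ge\tfrac{k+1}2\Big). \tag{2}
$$

The range of Bernardo and Girón is thus exact for two components. With three or more, a parameter can fall below $1/2$, but only if the total $\sum_j\lambda_j$ exceeds its multinomial value $k/2$ by at least half an observation.

The proofs use the standard measures of Blackwell (1951), classical facts on Stieltjes functions (Schilling, Song and Vondraček, 2012), and an identity for Dirichlet averages (Carlson, 1977). The necessity of (2) comes from examining the sign of an inverse Laplace transform. That method is used for powers of polynomials by Scott and Sokal (2014) and by Kozhasov, Michałek and Sturmfels (2019).

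Section 2 reduces the convergence of priors to that of determinants. Section 3 contains the characterizations, and Section 4 applies them to overfitted mixtures. Section 5 exhibits contaminated normal components whose Jeffreys prior tends to $\mathcal D(1/8,1,1)$, and Section 6 concludes. Proofs not given in the text are in the Supplementary Material.

## 2. Jeffreys priors for the weights and their limits

Let $k\ge2$ and $d=k-1$. We write $\Delta$ for the open simplex, $e_j$ for the unit vectors of $\mathbb R^k$, $\mathbf 1=\sum_je_j$, $s(p)=\sum_jp_j$ and $T=\{z\in\mathbb R^k:s(z)=0\}$. Two positive functions are *comparable*, written $\asymp$, if their ratio is bounded away from zero and infinity.

The components $f=(f_1,\dots,f_k)$ are linearly independent densities on an arbitrary sample space. The Fisher information for the weights in (1) is the quadratic form

$$
I_p(z)=\int\frac{\langle f(x),z\rangle^2}{\langle f(x),p\rangle}\,dx,\qquad z\in T.
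$$

Let $F(p)$ be its determinant in the basis $(e_j-e_k)_{j\le d}$. The Jeffreys prior is $\pi^J=\sqrt F/Z$, where $Z=\int_\Delta\sqrt F$.

The same formula defines $F$ on $(0,\infty)^k$, where it is homogeneous of degree $-d$ and nonincreasing in each coordinate. The Cauchy–Schwarz inequality gives $I_p(z)\le\sum_jz_j^2/p_j$. Hence

$$
0<F(\mathbf 1)\le F(p)\le\prod_jp_j^{-1},\qquad p\in\Delta. \tag{3}
$$

The upper bound is the one in Lemma 3.1 of Grazian and Robert (2018).

For a finite measure $\mu$ with compact support in $[0,\infty)^k\setminus\{0\}$, put

$$
I^\mu_p(z)=\int\frac{\langle v,z\rangle^2}{\langle v,p\rangle}\,\mu(dv),
$$

and let $F_\mu$ be its determinant. The integrand is homogeneous in $v$, so we may always take $\mu$ to be carried by $\bar\Delta$. Call $\mu$ *balanced* if $\int v\,\mu(dv)$ is a multiple of $\mathbf 1$.

Every system of components has $F=F_\mu$ for a balanced $\mu$ of mass $k$ on $\bar\Delta$. This is its standard measure, the image of $s(f(x))\,dx$ under $x\mapsto f(x)/s(f(x))$. Conversely, a balanced $\mu$ with $F_\mu>0$ defines components with densities $f_j(v)\propto v_j$ with respect to $\mu$. Their Jeffreys prior is proportional to $\sqrt{F_\mu}$.

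Let $\mathcal C_k$ be the set of positive functions on $(0,\infty)^k$ that are locally uniform limits of functions $F_\mu$ with $\mu$ finitely supported, balanced or not. By weak approximation, $\mathcal C_k$ contains every positive $F_\mu$. It is stable under positive multiples, permutations of the coordinates, and positive locally uniform limits. Let $\mathcal C_1$ consist of the positive constants.

**Lemma 2.1.** *Let $\pi$ be a positive continuous probability density on $\Delta$, and put $G(p)=s(p)^{-d}\,\pi(p/s(p))^2$. The following are equivalent.*

- *(a) $\pi$ is a weak limit of Jeffreys priors.*
- *(b) $G\in\mathcal C_k$.*
- *(c) $\pi$ is a limit in total variation of Jeffreys priors whose components are densities on $\mathbb R$ that converge, uniformly and in $L^1$, to the standard normal density $\phi$.*

*When they hold, $G$ is the Laplace transform of a positive measure on $[0,\infty)^k$.*

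The proof is in Appendix A. We call such a $\pi$ a *Jeffreys limit*.

By (c), making the components converge to a common density does not restrict the limiting prior. The uniform limit stated in the proof of Lemma 3.1 of Grazian and Robert (2018) therefore needs a further assumption, such as uniform convergence of the likelihood ratios to one.

For $\pi=\mathcal D(\lambda)$, the function $G$ is a multiple of

$$
G_a(p)=s(p)^c\prod_jp_j^{-a_j},\qquad a_j=2-2\lambda_j,\qquad c=\sum_ja_j-d. \tag{4}
$$

In these terms, condition (2) says that $a$ belongs to

$$
\mathcal A_k=[0,1]^k\ \cup\ \Big\{a\in[0,\infty)^k:\ \sum_ja_j\le k-1\Big\}.
$$

## 3. Characterization of the attainable priors

### 3.1 Fixed components

**Theorem 3.1.**

*(i) Some Jeffreys prior is comparable to $\mathcal D(\lambda)$ if and only if $\lambda\in[1/2,1]^k$. The ratio of the densities can then be made continuous and positive on $\bar\Delta$.*

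*(ii) Some Jeffreys prior equals $\mathcal D(\lambda)$ if and only if $\lambda=(1/2,\dots,1/2)$.*

The proof is in Appendix B. Part (i) identifies the cube as the set of possible boundary exponents. Part (ii) rests on the fact that the components have equal integrals, which forces an extra order of decay on $F$ in imaginary directions.

### 3.2 Sequences of components

The bound (3) does not control the normalized prior when $Z$ tends to zero, and further limits then appear. We construct them by splitting one component at a time.

Call $S$ a *Stieltjes function* on $(0,\infty)^k$ if

$$
S(p)=\int_{\bar\Delta}\frac{\nu(dv)}{\langle v,p\rangle}
$$

for a finite nonzero measure $\nu$. Since $\nu$ has mass $S(\mathbf 1)$, weak compactness shows that a positive finite pointwise limit of Stieltjes functions is again one. Let

$$
Ap=(p_1,\dots,p_{k-2},\,p_{k-1}+p_k).
$$

**Lemma 3.1.** *If $G\in\mathcal C_{k-1}$ and $S$ is a Stieltjes function on $(0,\infty)^k$, then $p\mapsto G(Ap)S(p)$ belongs to $\mathcal C_k$.*

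*Proof.* By approximation we may assume that $\nu$ has finitely many atoms, each with $v_{k-1}\ne v_k$. Put $\nu'(dv)=(v_{k-1}-v_k)^{-2}\nu(dv)$, so that

$$
I^{\nu'}_p(e_{k-1}-e_k)=S(p).
$$

This settles the case $k=2$.

For $k\ge3$ we may also assume that $G=F_\mu$. Let $\mu'$ be the image of $\mu$ under $A^{\mathsf T}$. Then $I^{\mu'}_p(z)=I^\mu_{Ap}(Az)$, so the matrix of $I^{\mu'}_p$ is that of $I^\mu_{Ap}$ bordered by a last row and column of zeros. Therefore

$$
F_{\mu'+\varepsilon\nu'}(p)=\varepsilon\,G(Ap)S(p)+O(\varepsilon^2)
$$

locally uniformly. Divide by $\varepsilon$ and let $\varepsilon\to0$. ∎

**Lemma 3.2.** *The following are Stieltjes functions.*

*(i) $s(p)^{-b_0}\prod_{j=1}^kp_j^{-b_j}$, where $b_0,\dots,b_k\ge0$ sum to one.*

*(ii) $(p_{k-1}+p_k)^{\alpha+\beta-1}\,p_{k-1}^{-\alpha}\,p_k^{-\beta}$, where $\alpha,\beta\in(0,1]$.*

*Proof.* (i) Let $(D_0,\dots,D_k)\sim\mathcal D(b_0,\dots,b_k)$, with $D_j=0$ when $b_j=0$. Multiplying this vector by an independent standard exponential variable gives independent gamma variables. Their Laplace transform yields

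$$
\mathbb E\Big[\Big(\sum_jD_jx_j\Big)^{-1}\Big]=\prod_jx_j^{-b_j}
$$

when all $x_j\ge1$, and then for all positive $x_j$ by homogeneity. Take $x_0=s(p)$ and $x_j=p_j$.

(ii) By passing to a limit we may assume $\alpha,\beta<1$. The function $x^{-\alpha}(1-x)^{-\beta}$ is holomorphic off $(-\infty,0]\cup[1,\infty)$, vanishes at infinity, and has integrable singularities. Cauchy's formula along the two cuts gives, for $0<x<1$,

$$
x^{-\alpha}(1-x)^{-\beta}=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\frac{t^{-\alpha}(1+t)^{-\beta}}{x+t}\,dt+\frac{\sin\pi\beta}{\pi}\int_0^\infty\frac{t^{-\beta}(1+t)^{-\alpha}}{1-x+t}\,dt .
$$

Set $x=p_{k-1}/(p_{k-1}+p_k)$ and divide by $p_{k-1}+p_k$. ∎

The next lemma gives the matching obstruction.

**Lemma 3.3.** *Let $a\in\mathbb R^k$. If $G_a$ is the Laplace transform of a positive measure $\rho$ on $[0,\infty)^k$, then $a\in\mathcal A_k$.*

*Proof.* The function $G_a$ is positive and nonincreasing in $p_j$. Letting $p_j\to0$ gives $a_j\ge0$. If $c\le0$ there is nothing more to prove. Assume $c>0$. By symmetry it suffices to show that $a_1\le1$.

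Let $\tau$ be the image of the measure $t^{c-1}dt/\Gamma(c)$ on $(0,\infty)$ under $t\mapsto t\mathbf 1$. Its Laplace transform is $s(p)^{-c}$. By uniqueness of Laplace transforms,

$$
\rho*\tau=\bigotimes_j\frac{y_j^{a_j-1}}{\Gamma(a_j)}\,dy_j, \tag{5}
$$

where a factor with $a_j=0$ is the point mass at zero. The left side is carried by the open orthant, so in fact every $a_j>0$.

Let $B$ be a compact ball in the open facet $\{x:\ x_k=0,\ x_j>0\text{ for }j<k\}$. For $x$ in this facet put

$$
\theta_x(r)=\prod_j(x_j+r)^{a_j-1}.
$$

Let $\rho_B$ be the image under $y\mapsto y_k$ of the restriction of $\rho$ to $\{x+r\mathbf 1:x\in B,\ r\ge0\}$. Evaluating (5) on the set $\{x+r\mathbf 1:x\in B,\ 0\le r\le t\}$ gives

$$
t^{-c}\int_B\int_0^t\theta_x(r)\,dr\,dx=\frac{\prod_j\Gamma(a_j)}{\Gamma(c+1)}\int\Big(1-\frac rt\Big)_+^c\rho_B(dr). \tag{6}
$$

The right side is nondecreasing in $t$ because $\rho_B$ is positive.

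Since $\sum_j(a_j-1)=c-1$, we have $\theta_x(r)\sim r^{c-1}$ as $r\to\infty$, uniformly on $B$. The left side of (6) therefore tends to $\operatorname{vol}(B)/c$, and this limit bounds its value at $t=1$. Shrinking $B$ to a point, we obtain $\int_0^1\theta_x(r)\,dr\le1/c$ for every $x$ in the facet.

Now let $x\to e_1$. Fatou's lemma gives

$$
\int_0^1\Big(1+\frac1r\Big)^{a_1-1}r^{c-1}\,dr\le\frac1c=\int_0^1r^{c-1}\,dr,
$$

which forces $a_1\le1$. ∎

**Theorem 3.2.** *The distribution $\mathcal D(\lambda)$ is a Jeffreys limit if and only if $\lambda$ satisfies (2).*

*Proof.* Necessity follows from Lemmas 2.1 and 3.3. For sufficiency, Lemma 2.1 reduces the claim to showing that $G_a\in\mathcal C_k$ for every $a\in\mathcal A_k$. We use induction on $k$. For $k=1$, formula (4) gives $G_a=1$.

Let $k\ge2$ and order the coordinates so that $a_1\ge\dots\ge a_k$. In either part of $\mathcal A_k$ we have $a_{k-1}\le1$. Put $\gamma=a_{k-1}+a_k-1$, so that $\gamma\le1$.

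*Case $\gamma>0$.* Let $a'=(a_1,\dots,a_{k-2},\gamma)$. It lies in the unit cube if $a$ does, and $\sum_ja'_j=\sum_ja_j-1$. Hence $a'\in\mathcal A_{k-1}$. Moreover,

$$
G_a(p)=G_{a'}(Ap)\cdot(p_{k-1}+p_k)^{\gamma}\,p_{k-1}^{-a_{k-1}}\,p_k^{-a_k}.
$$

Lemmas 3.1 and 3.2(ii) give $G_a\in\mathcal C_k$.

*Case $\gamma\le0$.* Choose $b_j\in[0,a_j]$ for $j\le k-2$ such that

$$
\sum_{j\le k-2}b_j=\min\Big(-\gamma,\ \sum_{j\le k-2}a_j\Big).
$$

Set $b_{k-1}=a_{k-1}$, $b_k=a_k$ and $b_0=1-\sum_{j=1}^kb_j\ge0$. Let $a'=(a_1-b_1,\dots,a_{k-2}-b_{k-2},0)$. It lies in the unit cube if $a$ does, and $\sum_ja'_j=(\sum_ja_j-1)_+$. Hence $a'\in\mathcal A_{k-1}$. Moreover,

$$
G_a(p)=G_{a'}(Ap)\cdot s(p)^{-b_0}\prod_{j=1}^kp_j^{-b_j}.
$$

Lemmas 3.1 and 3.2(i) give $G_a\in\mathcal C_k$. ∎

For $k=2$, and for symmetric Dirichlet distributions with any $k$, condition (2) reduces to $\lambda_j\in[1/2,1]$. For $k\ge3$ the set (2) is not convex. It contains $(1/2,\dots,1/2)$ and $(1/4,1,\dots,1)$, but the segment from the first point to the second leaves it immediately.

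One might expect parameters strictly between $1/2$ and $1$ to correspond to a moderate overlap of the components. In fact they are approached only as the information degenerates.

**Corollary 3.1.** *If Jeffreys priors $\sqrt{F_n}/Z_n$ converge weakly to $\mathcal D(\lambda)$ with $\lambda\ne(1/2,\dots,1/2)$, then $Z_n\to0$.*

*Proof.* Every subsequence of the standard measures has a further subsequence converging weakly to a balanced $\mu$. Along it, $F_n\to F_\mu$ locally uniformly. The function $F_\mu$ is either positive everywhere or identically zero. In the first case $\mathcal D(\lambda)$ would be a Jeffreys prior, contrary to Theorem 3.1(ii). So $F_n\to0$, and dominated convergence with (3) gives $Z_n\to0$. ∎

### 3.3 Priors that depend on one weight

**Theorem 3.3.** *A positive continuous probability density on $\Delta$ of the form $\pi(p)=\psi(p_1)$ is a Jeffreys limit if and only if*

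$$
\psi(t)=\left\{\int_{[0,1]}\frac{\nu(du)}{ut+(1-u)(1-t)}\right\}^{(k-1)/2} \tag{7}
$$

*for some finite measure $\nu$.*

The proof is in Appendix C. When $k=2$ every density depends on one weight, so (7) describes all Jeffreys limits, Dirichlet or not.

## 4. Consequences for overfitted mixtures

Suppose that each component has an unknown parameter of dimension $r$ and that $k$ exceeds the true number of components. Rousseau and Mengersen (2011) assume regularity and identifiability conditions on the components, and a prior on the weights comparable to some $\mathcal D(\lambda)$ (their Assumption 5). The superfluous weights then vanish at nearly the rate $n^{-1/2}$ if $\max_j\lambda_j<r/2$. They vanish at no polynomial rate if $\min_j\lambda_j>r/2$. Grazian and Robert (2018) appeal to the first case to argue that the conditional Jeffreys prior is conservative in the number of components.

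For $r=1$, Theorems 3.1 and 3.2 show that no Jeffreys prior, and no Dirichlet limit of Jeffreys priors, meets the condition $\max_j\lambda_j<1/2$. For normal location-scale components, where $r=2$, the condition is $\max_j\lambda_j<1$. It is never met either.

**Theorem 4.1.** *Let $f_j=\mathcal N(m_j,\sigma_j^2)$ be distinct normal densities. Their Jeffreys prior is comparable to some $\mathcal D(\lambda)$ if and only if $\max_j\sigma_j^2<2\min_j\sigma_j^2$. In that case $\lambda=(1,\dots,1)$.*

For location mixtures the comparison is uniform, even as the means collide.

**Lemma 4.1.** *Let $f_j=\mathcal N(m_j,1)$ with distinct $m_j\in[-M,M]$. There is $C=C(k,M)$ such that $C^{-1}\le\pi^J(p\mid m)\le C$ for all such $m$ and all $p\in\Delta$.*

Both results are proved in Appendix D.

Take any prior density for the means on $[-M,M]^k$ and combine it with the normalized conditional prior $\pi^J(p\mid m)$. By Lemma 4.1, every posterior probability is within a constant factor of its value under uniform weights, for every sample. Uniform weights have $\lambda_j=1>r/2$. In this model the conditional Jeffreys prior thus falls in the second case of Rousseau and Mengersen, where components merge.

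## 5. Illustration

Parameters below $1/2$ already arise from contaminated normal densities. Let $k=3$, let $h$ be the $\mathcal N(0,\sigma^2)$ density with $\sigma^2>2$, and put $\kappa=1/(\sigma^2-1)\in(0,1)$. For $0<\varepsilon,\eta\le1/4$, consider

$$
f_1=(1-\varepsilon)\phi+\varepsilon h,\qquad f_2=(1-\eta)\phi+2\eta\,h\,\mathbb I_{x>0},\qquad f_3=\phi .
$$

We show that, as $\eta\to0$ and then $\varepsilon\to0$, the Jeffreys prior converges in total variation to $\mathcal D(\kappa,1,1)$. The value $\sigma=3$ gives $\mathcal D(1/8,1,1)$.

Put $g^t=(1-t)\phi+th$ and $J(t)=\int h^2/g^t$. Under $h$, the ratio $R=h/\phi$ satisfies $\mathbb P(R>y)\sim C_1y^{-\kappa}(\log y)^{-1/2}$ by the normal tail estimate. Hence, as $t\to0$,

$$
J(t)=\int_0^\infty\frac{(1-t)\,\mathbb P(R>y)}{(1-t+ty)^2}\,dy\sim C_2\,t^{\kappa-1}\{\log(1/t)\}^{-1/2}. \tag{8}
$$

The function $F/(\varepsilon\eta)^2$ is the Gram determinant of $h-\phi$ and $h\operatorname{sign}(x)$ in $L^2(dx/g_p)$. As $\eta\to0$, the density $g_p$ tends to $g^{\varepsilon p_1}$ and stays above $\frac23g^{\varepsilon p_1}$. The limiting Gram matrix is diagonal by parity, with entries $J(\varepsilon p_1)+O(1)$ and $J(\varepsilon p_1)$.

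By (8), $J(\varepsilon p_1)/J(\varepsilon)\to p_1^{\kappa-1}$ as $\varepsilon\to0$. In both passages to the limit the rescaled densities are dominated by a multiple of $p_1^{\kappa-1}$, which is integrable on $\Delta$. This proves the claim.

## 6. Conclusion

The comparison of the Jeffreys prior for mixture weights with a Dirichlet distribution can be read in three ways, and each has its own answer. Equality allows one point, comparability allows the cube of Bernardo and Girón, and convergence allows the set (2).

When the components are close, every prior in that set can be approached by changing only their far tails. Adopting the Jeffreys prior then leaves the choice of $\lambda$ to features of the model about which a sample says little.

For normal location-scale mixtures, Theorem 4.1 removes the existing argument for conservativeness, but it does not determine the posterior, which we have not studied. We also leave open the corresponding inverse problem for the joint Jeffreys prior on the weights and the component parameters.

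## Supplementary Material

Throughout, $\bar e=\mathbf 1/k$.

### Appendix A: Proof of Lemma 2.1

It is clear that (c) implies (a).

**(a) implies (b) and the Laplace representation.** Let $\pi_n\to\pi$ weakly, with standard measures $\mu_n$. The Cauchy–Binet formula gives

$$
G_n(p):=\frac{F_{\mu_n}(p)}{F_{\mu_n}(\mathbf 1)}=\int_{\bar\Delta^d}\prod_{i=1}^d\frac1{\langle v^i,p\rangle}\,P_n(dv^1,\dots,dv^d). \tag{9}
$$

Here $P_n$ is the probability measure with density proportional to $\{\det(v^i_j-v^i_k)_{i,j\le d}\}^2$ with respect to $\mu_n^{\otimes d}$. Along a subsequence, $P_n$ converges weakly to some $P$. Then $G_n$ converges locally uniformly to the positive function $G_\infty$ given by (9) with $P$, and $G_\infty\in\mathcal C_k$.

Write $\pi_n=\sqrt{G_n}/Z'_n$. Let $\chi\ge0$ be continuous, nonzero and compactly supported in $\Delta$. Both $\int\chi\pi_n$ and $\int\chi\sqrt{G_n}$ have finite positive limits, so $Z'_n$ has one too. Varying $\chi$ shows that $\pi\propto\sqrt{G_\infty}$ on $\Delta$. By homogeneity, $G\propto G_\infty$.

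Finally, $G_\infty$ is the Laplace transform of the image of $P(dv)\,dt_1\cdots dt_d$, with $t_i>0$, under $(v,t)\mapsto\sum_it_iv^i$.

**(b) implies (c).** Let $F_{\mu_n}\to G$, with $\mu_n$ finitely supported in $\bar\Delta$.

*Balancing.* Put $w_n=\int(v-\bar e)\,\mu_n(dv)\in T$. Add to $\mu_n$ an atom of mass $N$ at $\bar e-w_n/N$, which lies in $\Delta$ for large $N$. The new measure is balanced. Its form differs from the old one by

$$
\frac{\langle w_n,z\rangle^2}{N\langle\bar e-w_n/N,\,p\rangle},
$$

which tends to zero locally uniformly as $N\to\infty$. We may therefore assume that each $\mu_n$ is balanced.

*Convergence in total variation.* For $0<\varepsilon<1$, let $K_\varepsilon p=(1-\varepsilon)p+\varepsilon s(p)\bar e$. This symmetric linear map fixes $\bar e$ and multiplies $T$ by $1-\varepsilon$. The image of $\mu_n$ under $K_\varepsilon$ is thus balanced and has determinant $(1-\varepsilon)^{2d}F_{\mu_n}(K_\varepsilon p)$.

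The set $K_\varepsilon\bar\Delta$ is compact in $\Delta$. As $n\to\infty$, the corresponding Jeffreys priors therefore converge uniformly to the density proportional to $\sqrt{G(K_\varepsilon p)}$. Monotonicity and homogeneity give $G(K_\varepsilon p)\le(1-\varepsilon)^{-d}G(p)$. By dominated convergence, this density tends to $\pi$ in $L^1$ as $\varepsilon\to0$. A diagonal choice gives finitely supported balanced measures whose Jeffreys priors converge to $\pi$ in total variation.

*Realization on the line.* Let $\mu=\sum_l\omega_l\delta_{v^l}$ be one of these measures, scaled to have mass $k$, so that $\sum_l\omega_lv^l=\mathbf 1$. Given $x_0>0$, put $\eta=\int_{x_0}^\infty\phi$. Partition $(x_0,\infty)$ into intervals $B_l$ with $\int_{B_l}\phi=\eta\,\omega_l/k$.

Set $f_j=\phi$ on $(-\infty,x_0]$ and $f_j=k\,v^l_j\,\phi$ on $B_l$. These are probability densities with information $\eta I^\mu_p$, so they have the same Jeffreys prior as $\mu$. Also $|f_j-\phi|\le k\phi\,\mathbb I_{x>x_0}$. Letting $x_0\to\infty$ along the sequence proves (c). ∎

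### Appendix B: Proof of Theorem 3.1

**(i)** Necessity follows from (3) by letting one weight tend to zero.

For sufficiency, let $a\in[0,1]^k$. Define a probability measure $\nu_j$ on $[0,1]$ as $\delta_0$ if $a_j=1$, as $\delta_1$ if $a_j=0$, and as $(1-a_j)r^{-a_j}dr$ otherwise. Put

$$
q_j(t)=\int\frac{\nu_j(dr)}{t+r}.
$$

In each case $t^{a_j}q_j(t)$ extends to a continuous positive function on $[0,1]$.

Let $\mu$ be the sum over $j$ of the images of $\nu_j$ under $r\mapsto e_j+r\mathbf 1$. It is balanced, and $I^\mu_p(z)=\sum_jq_j(p_j)z_j^2$ for $p\in\Delta$ and $z\in T$. Hence

$$
F_\mu(p)=\prod_jq_j(p_j)\ \sum_j\frac1{q_j(p_j)} .
$$

The sum is continuous and positive on $\bar\Delta$, and so is $F_\mu(p)\prod_jp_j^{a_j}$.

**(ii)** Components with disjoint supports give $\mathcal D(1/2,\dots,1/2)$.

Conversely, suppose that $F_\mu$ is a multiple of $G_a$ for a standard measure $\mu$. By (i), $a\in[0,1]^k$. Both functions are holomorphic on $\{p:\operatorname{Re}p_j>0\text{ for all }j\}$, so they are proportional there. For a unit vector $\omega\in T$ and $R\ge2$ we have $s(\mathbf 1+iR\omega)=k$, and therefore

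$$
|F_\mu(\mathbf 1+iR\omega)|=C\prod_j(1+R^2\omega_j^2)^{-a_j/2}\ge C'R^{-\sum_ja_j}. \tag{10}
$$

For an upper bound, write $v=\bar e+w$. Then $w\in T$, $\|w\|\le1$ and $\int w\,d\mu=0$. Put

$$
H_R(\omega)=\int\frac{\|w\|}{|1+iR\langle w,\omega\rangle|}\,d\mu .
$$

In an orthonormal basis $z^1=\omega,z^2,\dots,z^d$ of $T$, the information matrix at $\mathbf 1+iR\omega$ has entries

$$
\int\frac{\langle w,z^j\rangle\langle w,z^l\rangle}{1+iR\langle w,\omega\rangle}\,d\mu,
$$

each of modulus at most $H_R(\omega)$. In the first row, use

$$
\frac{\langle w,\omega\rangle}{1+iR\langle w,\omega\rangle}=\frac1{iR}\Big(1-\frac1{1+iR\langle w,\omega\rangle}\Big)
$$

together with $\int w\,d\mu=0$. Those entries have modulus at most $H_R(\omega)/R$. Thus

$$
|F_\mu(\mathbf 1+iR\omega)|\le C_k\,H_R(\omega)^d/R .
$$

For $y>0$ and a fixed unit vector $z\in T$, the average of $|1+iy\langle z,\omega\rangle|^{-1}$ over the unit sphere of $T$ is at most $C_k\log(2+y)/y$. For $d\ge2$ this holds because $\langle z,\omega\rangle$ has a bounded density on $[-1/2,1/2]$, and for $d=1$ it is immediate. Take $y=R\|w\|$ and integrate with respect to $\mu$. The average of $H_R$ is then at most a constant times $(\log R)/R$.

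For each $R$, choose $\omega$ at which $H_R$ does not exceed its average. Comparing with (10) gives

$$
R^{-\sum_ja_j}\le C''R^{-k}(\log R)^d\qquad\text{for all }R\ge2 .
$$

Hence $\sum_ja_j\ge k$, and every $a_j$ equals one. ∎

### Appendix C: Proof of Theorem 3.3

Suppose that (7) holds. The function $G$ of Lemma 2.1 is then $S^d$, where

$$
S(p)=\int\frac{\nu(du)}{up_1+(1-u)(p_2+\dots+p_k)}
$$

is a Stieltjes function. For $k\ge3$, it is the composition with $A$ of the same function in $k-1$ variables. Applying Lemma 3.1 $d$ times gives $G\in\mathcal C_k$.

For the converse we use a classical characterization (Schilling, Song and Vondraček, 2012, Chapters 2 and 7). Suppose that $H$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, is positive on $(0,\infty)$, and has $\operatorname{Im}H\le0$ in the upper half-plane. Then

$$
H(\zeta)=\int_{[0,1]}\frac{\nu(du)}{u\zeta+1-u} \tag{11}
$$

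for a finite measure $\nu$.

Let $\mu$ be finitely supported with $F_\mu>0$, and put $p(\zeta)=(\zeta,1/d,\dots,1/d)$. The information matrix at $p(\zeta)$ has the form

$$
M(\zeta)=\sum_l\frac{M_l}{\alpha_l\zeta+\beta_l}.
$$

Here $\alpha_l,\beta_l\ge0$ are not both zero, and the $M_l$ are positive semidefinite with a positive definite sum.

For $\zeta\notin(-\infty,0]$, every point of the numerical range of $M(\zeta)$ is nonzero and has argument between $0$ and $-\arg\zeta$. The same is then true of every eigenvalue. With the principal logarithm, the function

$$
H(\zeta)=\exp\{d^{-1}\operatorname{tr}\log M(\zeta)\}
$$

is holomorphic and has argument in that range. So $F_\mu(p(\zeta))^{1/d}$ has the form (11) for $\zeta>0$.

The form (11) is preserved by finite pointwise limits, since $\nu$ has mass $H(1)$. If $G\in\mathcal C_k$, it therefore holds for

$$
G(p(\zeta))^{1/d}=\frac1{1+\zeta}\,\psi\Big(\frac\zeta{1+\zeta}\Big)^{2/d}.
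$$

Substituting $t=\zeta/(1+\zeta)$ gives (7). ∎

### Appendix D: Proofs of Theorem 4.1 and Lemma 4.1

**Theorem 4.1.** On $\Delta$, the form $I_p$ dominates the positive definite form $I_{\mathbf 1}$. Hence $F$ is bounded if and only if $I_p$ is.

This in turn holds if and only if $\int f_i^2/f_j<\infty$ for all $i,j$. Sufficiency follows from $1/g_p\le\sum_jp_j/f_j$, and necessity from Fatou's lemma as $p\to e_j$. For normal densities the integral is finite exactly when $\sigma_i^2<2\sigma_j^2$. By (3), the condition on the variances is thus equivalent to comparability with the uniform prior.

It remains to show that $F\asymp\prod_jp_j^{-a_j}$ forces $a=0$. Fix $i$, write $h=f_i$ and $\sigma=\sigma_i$, and let $g$ be the average of the other components. Consider the weights for which $g_p=th+(1-t)g$, with $t\to0$.

Choose a basis of $T$ made of the vector corresponding to $h-g$ and of vectors with $z_i=0$. For the latter, $|\langle f,z\rangle|\le Cg_p$. All entries of the information matrix are then bounded, except possibly $\int(h-g)^2/g_p$. The matrix is also uniformly positive definite, so

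$$
F\asymp\int\frac{(h-g)^2}{g_p}\asymp Q(t):=\int\min\Big(\frac{h^2}g,\frac ht\Big).
$$

Thus $Q(t)\asymp t^{-a_i}$.

Let $\tilde\sigma^2$ be the largest variance among the components of $g$. In each tail, $g$ is comparable to one normal density $\tilde g$ with that variance. If $\sigma^2<2\tilde\sigma^2$, then $Q$ is bounded and $a_i=0$.

Otherwise put $L=\log(1/t)$. The function $\log(h/\tilde g)$ is a quadratic with positive leading coefficient. In the given tail, the equation $th=\tilde g$ therefore has one solution $x_t$, with

$$
|x_t|=\beta_0\sqrt L+\beta_1+O(L^{-1/2}),\qquad\beta_0>0 .
$$

The part of $Q$ beyond $x_t$ is comparable to $h(x_t)/(t|x_t|)$. Up to $x_t$ the integrand is comparable to $h^2/\tilde g$, which equals $h(x_t)/t$ at $x_t$. There are two cases.

- If $\sigma^2=2\tilde\sigma^2$, then $\log(h^2/\tilde g)$ is affine. So $Q(t)\le e^{O(\sqrt L)}$, and again $a_i=0$.
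- If $\sigma^2>2\tilde\sigma^2$, then $\log(h^2/\tilde g)$ is a quadratic with positive leading coefficient. Both parts are comparable to
$$
\frac{h(x_t)}{t|x_t|}\asymp t^{\kappa-1}e^{b\sqrt L}L^{-1/2},\qquad\kappa=\frac{\tilde\sigma^2}{\sigma^2-\tilde\sigma^2}<1,
$$
where the constant $b$ depends on the tail. The sum over the two tails is $t^{\kappa-1}$ times a factor that is $t^{o(1)}$ and tends to zero or infinity. It is not comparable to a power of $t$, so this case cannot occur. ∎

**Lemma 4.1.** For $1\le j\le d$, let $h_j(x)$ be the divided difference of $y\mapsto\phi(x-y)$ at $m_1,\dots,m_{j+1}$. These functions form a basis of $\{\langle f,z\rangle:z\in T\}$. As a function of $p$, the determinant $F(p)$ is thus proportional to $\det(\int h_ih_j/g_p)$.

The $h_j$ extend continuously to all $m\in[-M,M]^k$ and satisfy

$$
|h_j(x)|\le C(1+|x|)^d\,e^{M|x|}\phi(x).
$$

They remain linearly independent when means coincide. Indeed, together with $f_1$ they span the $k$ independent functions $x^le^{yx}\phi(x)$, where $y$ runs over the distinct means and $0\le l<$ the multiplicity of $y$.

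Finally,

$$
e^{-M^2/2-M|x|}\phi(x)\le g_p(x)\le e^{M|x|}\phi(x).
$$

The matrix $(\int h_ih_j/g_p)$ therefore lies between two positive definite matrices that do not depend on $p$ and are continuous in $m$. By compactness, its determinant is bounded above and below uniformly in $(p,m)$. Normalizing over $\Delta$ gives the claim. ∎
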